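# How Many Outcome Levels Are Needed to Learn Joint Effects from Single-variable Interventions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Saengkyongam and Silva (2020) identified joint effects from single-variable interventions in confounded models with continuous variables and additive Gaussian noise. They suggested that relaxing Gaussianity could open a route to discrete variables. We show how far this route goes for a discrete outcome. Our treatments are continuous, the additive noise has an unknown law subject to support and continuity conditions, and the outcome thresholds a latent response that is monotone with full range in each treatment.

With two outcome levels, identification fails. As the number of treatments grows, unlimited data from a linear Gaussian model leave a worst-case mean absolute error of at least $1/4-o(1)$, which is the error of always guessing $1/2$. With three levels and a smooth elementary response with nonvanishing slopes, the joint effect is identified for every noise law if and only if the interaction graph is connected. With four levels and incommensurable gaps between the cutpoints, it is always identified.

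## 1 MOTIVATION & CONTRIBUTION

Perturbing treatments one at a time is far cheaper than perturbing them in every combination. Saengkyongam and Silva (2020) proved that the cheaper design can be enough. In an acyclic model with additive Gaussian noise, it determines the effect of setting all treatments at once, even if the treatments interact and share hidden causes with the outcome.

Their theorem needs the outcome on a continuous scale. Many experiments record only a grade, and a grade gives little basis for believing that the underlying noise is Gaussian. Those authors left both issues open. We ask how much of the outcome must be recorded once the noise law is unknown.

**Example 1.** A laboratory varies the expression of $K$ genes, one gene per experiment, and measures the expression of the others. Each culture has an unmeasured fitness. One protocol records whether the culture survived. A second records whether it was dead, impaired or healthy. Does either protocol determine the probability of survival when all $K$ expression levels are set together?

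**Contribution:** Under the assumptions of Section 3, which include a monotone, full-range latent response, we obtain the following answers. A response is *regular* if it is smooth with nonvanishing partial derivatives. It is *elementary* if it is built from arithmetic, $\exp$ and $\log$.

| Outcome | Responses for which the joint effect is identified under every noise law |
|---|---|
| Two levels | No regular response (Theorem 2) |
| Three levels, or more with commensurable cutpoint gaps | Among regular elementary responses, exactly those with a connected interaction graph (Theorem 4) |
| Four or more levels with incommensurable gaps | All responses (Theorem 3) |

Our main lower bound, Theorem 1, measures the failure in the first row. We construct arbitrarily many models that agree exactly on all the data, yet whose predictions at a typical treatment combination become independent and uniform on $[0,1]$ as $K\to\infty$.

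The second row shows that one extra level can remove the ambiguity. Interactions make this possible, although they are usually regarded as the obstacle to combining single-variable experiments.

## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Structural Causal Models:** In a structural causal model (Pearl, 2009), each observed variable is a function of its parents and a noise variable. Hidden confounding appears as dependence among the noise variables.

**Perfect Intervention:** The intervention $do(X_k=t)$ substitutes the constant $t$ for the equation of $X_k$. The other equations and the noise law do not change.

### 2.2 RELATED WORK

**Combining Interventions:** Lee et al. (2019) characterize the effects that a causal graph identifies from a given collection of experiments. Joint effects under general confounding need further assumptions, and Saengkyongam and Silva (2020) use additive Gaussian noise. Jeunen et al. (2022) and Elahi et al. (2024) use the same noise model to recover other effects from multi-variable interventions.

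The closest extension is by Kekić et al. (2025), who allow discrete variables and non-Gaussian noise. They require the observed outcome to be a sum of terms, one per treatment, with independent confounders. Otherwise they need joint interventions on each block of treatments. We allow interactions and shared confounders, and a thresholded response is not in general such a sum.

**Discrete Outcomes:** Instrumental variable models with discrete outcomes are typically only partially identified (Chesher, 2010; Chesher and Smolinski, 2012). We borrow two devices from econometrics. One is the shift relation between the probabilities of different ordered categories (Klein and Sherman, 2002). The other is matching probabilities to find points with equal latent index (Vytlacil and Yildiz, 2007).

**Identification through Group Actions:** D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify models for continuous outcomes by iterating maps that the data reveal. The former distinguish free from non-free group actions. Lemma 2 uses that distinction, together with a classical argument of Hölder type. Our commutation condition is a relative of the closure conditions of conjoint measurement (Luce and Tukey, 1964).

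## 3 PROBLEM SETTING

There are $K\ge2$ real treatments and an outcome with $L\ge2$ levels:

$$
X_k=f_k(X_1,\dots,X_{k-1})+U_k,\qquad Y=\#\{\ell: f_Y(X)-W\ge c_\ell\}.
$$

Here $-W$ is the additive noise of the latent response. The functions, the law of $(U,W)$ and the cutpoints $c_1<\dots<c_{L-1}$ are unknown. By shifting and rescaling the latent response, we take $c_1=0$ and, if $L\ge3$, $c_2=1$. The gaps are then commensurable exactly when all cutpoints are rational.

The residual map $r(x)=(x_k-f_k(x_1,\dots,x_{k-1}))_{k\le K}$ is a bijection. We call $g=f_Y\circ r^{-1}$ the *response surface*. If all $f_k$ vanish, then $g=f_Y$.

Write $V=r(X)$. Without intervention, $V=U$. Under $do(X_k=t)$, we have $V_{-k}=U_{-k}$, and $V_k$ is $t$ minus a function of $U_1,\dots,U_{k-1}$. Varying $t$ therefore moves $V$ along a line parallel to the $k$th axis, which we call a *$k$-line*.

### 3.1 MAIN ASSUMPTIONS

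Every model in this paper satisfies the following conditions.

1. (Continuity) The functions $f_1,\dots,f_K,f_Y$ are continuous.
2. (Noise) $U$ has full support in $\mathbb R^K$. For each $k$, the conditional distribution function $F_k(w\mid u_{-k})$ of $W$ given $U_{-k}$ is jointly continuous and strictly increasing in $w$.
3. (Monotone, full-range response) For each $k$, $g$ maps every $k$-line bijectively onto $\mathbb R$.

Assumption 2 covers every nonsingular Gaussian law and requires no independence. A surface is *regular* if it is $C^\infty$ and none of its first partial derivatives vanishes anywhere.

### 3.2 THE CAUSAL QUERY

Let $F$ be the distribution function of $W$, which is continuous and strictly increasing. The *joint effect* is

$$
Q_\ell(x)=P(Y\ge\ell\mid do(X=x))=F\big(g(r(x))-c_\ell\big).\tag{1}
$$

For $L=2$ we write $Q=Q_1$.

Two models are *equivalent* if they give the same law of $(X,Y)$ without intervention and under $do(X_k=t)$ for all $k$ and $t$. The joint effect is *identified at* $\mathcal M$ if every model equivalent to $\mathcal M$ has the same joint effect.

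By (1), two models with the same residual map have different joint effects whenever their surfaces have different level sets.

## 4 UNIDENTIFIABILITY UNDER BINARY OUTCOMES

Let $\Phi$ be the standard normal distribution function, and let $U_1,\dots,U_K,Z$ be independent standard normal variables. Define $\mathcal M_K$ by

$$
X_k=U_k,\qquad W=\sum_k U_k+Z,\qquad Y=\mathbf 1\Big\{\sum_kX_k\ge W\Big\}.
$$

Before thresholding, this is a linear model with nonsingular Gaussian noise, so it belongs to the class of Saengkyongam and Silva (2020).

**Theorem 1 (Lower bound for binary outcomes).** *Let $X^*\sim\mathcal N(0,I_K)$ be a test point independent of the data.*

*(a) For every $n$, there are equivalent models $\mathcal M_K^1=\mathcal M_K,\mathcal M_K^2,\dots,\mathcal M_K^n$, with regular additive surfaces and smooth positive noise densities, such that $(Q^1(X^*),\dots,Q^n(X^*))$ converges in law as $K\to\infty$ to $n$ independent uniform variables on $[0,1]$.*

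*(b) Let $\hat Q_K$ be any predictor computed from any amount of observational and single-variable interventional data. Then*

$$
\liminf_{K\to\infty}\ \sup_{\tilde{\mathcal M}\text{ equivalent to }\mathcal M_K}\mathbb E\,\big|\hat Q_K(X^*)-\tilde Q(X^*)\big|\ \ge\ \frac14 .
$$

The constant predictor $1/2$ has limiting error $1/4$ in every model of part (a), so the bound is tight on these models. The test point follows the observational law of the treatments, so it is a typical treatment combination.

We prove the theorem by constructing many dose scales that produce the same single-variable dose-response curve. The construction uses monotone iteration for convolution equations, as in Weinberger (1982), and the peakedness order of Birnbaum (1948).

Below, $\|\cdot\|$ is the $L^2$ norm under $\mathcal N(0,1)$. For $\eta>0$, let $Z_\eta$ be independent of $U$, with density $\kappa_\eta(z)\propto e^{-\eta z^2}/(1+z^2)$.

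**Lemma 1.** *For each $\eta>0$ there is an odd smooth bijection $h_\eta$ of $\mathbb R$, with $h_\eta'>0$ and $\|h_\eta\|<\infty$, such that*

$$
P\big(h_\eta(U_1)+Z_\eta\le h_\eta(t)\big)=\Phi(t/\sqrt2)\quad\text{for all }t.\tag{2}
$$

*Moreover, $h_\eta/\|h_\eta\|\to0$ weakly in $L^2$ as $\eta\to0$.*

*Proof.* Let $\psi(p)=\Phi(\sqrt2\,\Phi^{-1}(p))$, extended continuously to $[0,1]$. We first find a distribution function $B$ with

$$
B=\kappa_\eta*\psi(B).\tag{3}
$$

**An order.** Let $\mathcal S$ be the set of nondecreasing $B:\mathbb R\to[0,1]$ with $B(-s)=1-B(s)$. Write $B_1\preceq B_2$ if $B_1\le B_2$ on $[0,\infty)$.

Composition with $\psi$ preserves $\mathcal S$ and this order. So does convolution with any even density $\kappa$ that is nonincreasing on $[0,\infty)$. Indeed, $B_2-B_1$ is odd, so for $s\ge0$,

$$
\kappa*(B_2-B_1)(s)=\int_0^\infty[\kappa(s-z)-\kappa(s+z)]\,(B_2-B_1)(z)\,dz\ge0 .
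$$

**A subsolution.** Let $G_a$ be the Cauchy distribution function with scale $a$. Its quantile function is $a\,y(p)$, where $y(p)=\tan(\pi(p-\tfrac12))$.

On $(\tfrac12,1)$, the ratio $y(\psi(p))/y(p)$ is continuous and exceeds $1$. It tends to $\sqrt2$ at the left endpoint and to $\infty$ at the right endpoint. It is therefore at least $1+1/a$ for some $a>0$, which means that $\psi(G_{a+1})\succeq G_a$.

Let $H_\eta$ be the distribution function of $Z_\eta$. Since $\kappa_\eta/G_1'$ decreases on $[0,\infty)$, we have $H_\eta\succeq G_1$. Hence

$$
\kappa_\eta*\psi(G_{a+1})\succeq\kappa_\eta*G_a=G_a'*H_\eta\succeq G_a'*G_1=G_{a+1}.
$$

**The fixed point.** Starting from $G_{a+1}$, the iterates of $B\mapsto\kappa_\eta*\psi(B)$ thus increase in the order. By dominated convergence, their limit $B$ solves (3). The greatest element of $\mathcal S$ is the unit step, so

$$
G_{a+1}\preceq B\preceq H_\eta.\tag{4}
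$$

By (3) and (4), $B$ is a smooth distribution function with $B'>0$. Put $h_\eta(t)=B^{-1}(\Phi(t/\sqrt2))$. Then $h_\eta(U_1)$ has distribution function $\psi(B)$. By (3), $h_\eta(U_1)+Z_\eta$ has distribution function $B$, which gives (2).

**Finite variance.** As $p\to0$, we have $\log\psi(p)/\log p\to2$, so $\psi(p)=O(p^{3/2})$. By (4), $1-B(s)=O(s^{-1})$. Therefore

$$
P(h_\eta(U_1)>s)=\psi(1-B(s))=O(s^{-3/2}).
$$

It follows that $1-B(2s)\le P(h_\eta(U_1)>s)+P(Z_\eta>s)=O(s^{-3/2})$. Applying $\psi$ once more gives $P(h_\eta(U_1)>s)=O(s^{-9/4})$, so $\|h_\eta\|<\infty$.

**Weak convergence.** For $t\ge0$, (4) gives

$$
H_\eta^{-1}\big(\Phi(t/\sqrt2)\big)\le h_\eta(t)\le(a+1)\,y\big(\Phi(t/\sqrt2)\big).
$$

As $\eta\to0$, the left side tends to $y(\Phi(t/\sqrt2))$, which exceeds a positive multiple of $e^{t^2/4}$ for large $t$. Fatou's lemma gives $\|h_\eta\|\to\infty$. The right side does not depend on $\eta$. Hence the unit vectors $h_\eta/\|h_\eta\|$ tend to zero uniformly on compact sets, and so weakly. ∎

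*Proof of Theorem 1.* Consider the model

$$
X_k=U_k,\qquad W=\sum_kh_\eta(U_k)+Z_\eta,\qquad Y=\mathbf 1\Big\{\sum_kh_\eta(X_k)\ge W\Big\}.
$$

It satisfies Assumptions 1–3, with $F_k(w\mid u_{-k})=B(w-\sum_{j\ne k}h_\eta(u_j))$.

Without intervention, $Y=\mathbf 1\{Z_\eta\le0\}$ is a fair coin independent of $X$. Under $do(X_k=t)$, $Y$ is independent of $X_{-k}$, and by (2) it equals $1$ with probability $\Phi(t/\sqrt2)$. Both statements also hold in $\mathcal M_K$, so the models are equivalent.

Let $h^1(t)=t$, and let $h^i=h_{\eta_i}$ for $2\le i\le n$. By Lemma 1, we can choose $\eta_2,\dots,\eta_n$ successively so that the Gram matrix $\Gamma$ of the functions $h^i/\|h^i\|$ is as close to the identity as we wish.

For a fixed choice, the central limit theorem gives

$$
\Big(\frac{\sum_kh^i(X^*_k)}{\sqrt K\,\|h^i\|}\Big)_{i\le n}\ \Longrightarrow\ (N_i)_{i\le n}\sim\mathcal N(0,\Gamma).
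$$

In model $i$, the distribution function of $W/(\sqrt K\|h^i\|)$ converges uniformly to $\Phi$. By (1), $(Q^i(X^*))_i$ therefore converges in law to $(\Phi(N_i))_i$. Letting $\Gamma$ approach the identity sufficiently slowly with $K$ proves (a).

For (b), note that $\hat Q_K$ has the same law in all $n$ models. Hence

$$
\max_i\mathbb E\big|\hat Q_K(X^*)-Q^i(X^*)\big|\ \ge\ \mathbb E\min_{q\in[0,1]}\frac1n\sum_i\big|q-Q^i(X^*)\big|.
$$

By (a), the right side converges to the same expression with independent uniform variables $\xi_i$ in place of $Q^i(X^*)$. As $n\to\infty$, the uniform law of large numbers shows that this tends to $\min_q\mathbb E|q-\xi_1|=1/4$. ∎

In $\mathcal M_K$, confounding cancels the causal effect in the observational regime. The next result shows that unidentifiability needs neither this cancellation nor a linear surface.

Call a model *smooth* if its surface is regular and $(W,U)$ has a positive $C^\infty$ density that remains $C^\infty$ after integrating out any set of its arguments.

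**Theorem 2 (Failure for every regular surface).** *Let $L=2$, and let $\mathcal M$ be a smooth model.*

*(a) If $K=2$, the joint effect is not identified at $\mathcal M$.*

*(b) For any $K\ge2$, there are smooth models at which the joint effect is not identified, with the same structural functions as $\mathcal M$ and with noise laws arbitrarily close to that of $\mathcal M$ in total variation.*

*In both cases the competing model can be taken smooth.*

The proof bends the level sets of $g$ inside a small ball and adjusts the noise density so that no observed law changes. It is given in Appendix A.

## 5 IDENTIFICATION WITH THREE OR MORE LEVELS

### 5.1 MODEL IDENTIFICATION

Let $T_k^sv$ be the unique point on the $k$-line through $v$ at which $g$ equals $g(v)+s$. We call $T_k=T_k^1$ the *unit step* in treatment $k$. The *step graph* on $\{1,\dots,K\}$ joins $j$ and $k$ when the maps $T_j$ and $T_k$ do not commute.

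**Theorem 3 (Identifiability of joint effects on an ordinal outcome).** *Let $L\ge3$. Under Assumptions 1–3, the joint effect is identified at $\mathcal M$ if either of the following holds:*

*(a) some cutpoint is irrational, which requires $L\ge4$;*

*(b) $g$ is regular and real analytic, and its step graph is connected.*

Competing models need not be smooth, and their cutpoints may differ from those of $\mathcal M$. The proof first shows that the data determine the unit steps. We then use the following lemma to recover the level sets of $g$.

**Lemma 2.** *Let $K=2$, and let $g$ be regular and real analytic with $T_1T_2\ne T_2T_1$. Then every continuous $D:\mathbb R^2\to\mathbb R$ with $D\circ T_1=D\circ T_2=D$ is constant on each level set of $g$.*

*Proof.* Use the global analytic coordinates $(x,c)=(v_1,g(v))$. In these coordinates,

$$
T_1(x,c)=(R_cx,\,c+1),\qquad T_2(x,c)=(x,\,c+1).
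$$

Here $R_cx$ is analytic in $(x,c)$. Each $R_c$ is an analytic diffeomorphism of $\mathbb R$ without fixed points, so it is increasing. After reflecting $x$ if necessary, $R_cx>x$ everywhere. The steps commute exactly when $R_{c+1}=R_c$ for all $c$.

The function $D_c=D(\cdot,c)$ satisfies $D_{c+1}=D_c$. It is therefore invariant under the group $\mathcal H_c$ generated by $\{R_{c+n}:n\in\mathbb Z\}$.

Suppose that some $D_c$ is nonconstant. By continuity, this holds for all $c$ in an open interval $I$. Fix $c\in I$.

**Only the identity of $\mathcal H_c$ has a fixed point.** Suppose that another element $\gamma$ has one. By analyticity, its fixed points form a closed discrete set. Each complementary interval has a finite endpoint, and all points of the interval converge to that endpoint under iteration of $\gamma$ or $\gamma^{-1}$. So $D_c$ is constant on the closure of each such interval, and hence on $\mathbb R$. This is a contradiction.

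**The group $\mathcal H_c$ is cyclic.** If $\beta\in\mathcal H_c$ and $\beta x>x$, then $\beta$ has no fixed point. The images of $[x,\beta x]$ under the powers of $\beta$ therefore cover $\mathbb R$. So $D_c$ takes all its values between any two distinct points of an orbit.

Since $D_c$ is nonconstant and is uniformly continuous on $[0,R_c0]$, only finitely many points of the orbit of $0$ lie in that interval. Choose $\gamma\in\mathcal H_c$ so that $\gamma0$ is the least positive point of the orbit. For any $\beta\in\mathcal H_c$, there is an integer $n$ with $\gamma^{-n}\beta0\in[0,\gamma0)$. Then $\gamma^{-n}\beta$ fixes $0$, so $\beta=\gamma^n$.

**The steps commute.** We can now write $R_{c+n}=\gamma^{d_n(c)}$ with positive integers $d_n(c)$. Some pair $(p,q)$ equals $(d_0(c),d_1(c))$ for uncountably many $c\in I$. For those $c$,

$$
R_{c+1}^{\,p}=R_c^{\,q}.
$$

By analyticity in $c$, this identity holds for all real $c$. For $c\in I$ it gives $p\,d_{n+1}(c)=q\,d_n(c)$, so $d_n(c)=d_0(c)(q/p)^n$ for every $n\in\mathbb Z$. These numbers are all positive integers, which forces $p=q$.

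Hence $R_{c+1}=R_c$ on $I$, and by analyticity everywhere. This contradicts $T_1T_2\ne T_2T_1$. ∎

*Proof of Theorem 3.* Let $\tilde{\mathcal M}$ be equivalent to $\mathcal M$. Tildes denote its ingredients.

**Identifying the treatment equations.** We show by induction that each $f_k-\tilde f_k$ is constant, and we absorb each constant into $\tilde U_k$. The case $k=1$ is immediate.

Suppose that $f_i=\tilde f_i$ for all $i<k$. The first $k-1$ residuals are then the same functions of $x$ in both models. Write $f_k-\tilde f_k$ as a continuous function $d$ of those residuals.

Fix $i<k$ and let $J=\{1,\dots,k-1\}\setminus\{i\}$. Under $do(X_i=t)$, the first $k-1$ residuals form a vector $v(t,U_J)$, and $U_J$ can be read off from the observed variables. Equivalence gives the following for almost every $u_J$ and all rational $t$: the conditional law of $\tilde U_k$ given $\tilde U_J=u_J$ is that of $U_k$ given $U_J=u_J$, translated by $d(v(t,u_J))$.

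No probability law on $\mathbb R$ is invariant under a nonzero translation, so this shift does not depend on $t$. By continuity and full support, $d$ does not depend on $v_i$. This holds for each $i<k$, so $d$ is constant.

We may therefore assume that $r=\tilde r$. Then $U$ and $\tilde U$ have the same law.

**Identifying the steps.** Under $do(X_k=t)$, condition the event $Y\ge\ell$ on $V_{-k}$. Equivalence, continuity and full support give, for all $v$, $k$ and $\ell$,

$$
p_{k\ell}(v):=F_k(g(v)-c_\ell\mid v_{-k})=\tilde F_k(\tilde g(v)-\tilde c_\ell\mid v_{-k}).\tag{5}
$$

The first expression shows that $p_{k\ell}(T_k^{c_\ell}v)=p_{k1}(v)$. Since $\tilde F_k$ is strictly increasing, the second gives

$$
\tilde g(T_k^{c_\ell}v)=\tilde g(v)+\tilde c_\ell .
$$

Put $D=\tilde g-g$. Taking $\ell=2$ shows that $s\mapsto D(T_k^sv)$ has period $1$. This function is continuous, and hence bounded. For general $\ell$,

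$$
D(T_k^{nc_\ell}v)=D(v)+n(\tilde c_\ell-c_\ell),
$$

so boundedness forces $\tilde c_\ell=c_\ell$. Consequently

$$
D\circ T_k^{c_\ell}=D\qquad\text{for all }k\text{ and }\ell.\tag{6}
$$

**Identifying the level sets.** In case (a), the continuous function $s\mapsto D(T_k^sv)$ has two incommensurable periods, so it is constant. Thus $D$ is constant on $\mathbb R^K$.

In case (b), let $jk$ be an edge of the step graph. The maps $T_jT_k$ and $T_kT_j$ are analytic and distinct, so they differ on a dense set of points. Apply Lemma 2 in the $(j,k)$-plane through each such point. By continuity,

$$
D(T_j^sT_k^{-s}v)=D(v)\qquad\text{for all }v\text{ and }s.
$$

We may therefore move $v_k$ to any value and compensate with $v_j$, without changing $g$ or $D$.

Now suppose that $g(v)=g(v^*)$, and take a spanning tree of the step graph. Move the coordinate of a leaf to its value in $v^*$, compensating with its neighbour. Delete the leaf and repeat. When one coordinate remains, it also agrees with $v^*$, by Assumption 3. Thus $D(v)=D(v^*)$.

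In both cases, $\tilde g$ is constant on every level set of $g$.

**Identifying the joint effect.** Fix $x$ and put $v=r(x)$. For each $u_{-1}$, let $z(u_{-1})$ be the point with last coordinates $u_{-1}$ at which $g$ equals $g(v)$. By (1) and (5),

$$
Q_\ell(x)=\mathbb E\,F_1(g(v)-c_\ell\mid U_{-1})=\mathbb E\,p_{1\ell}\big(z(U_{-1})\big).
$$

Since $\tilde g(z(u_{-1}))=\tilde g(v)$, the last expression also equals $\tilde Q_\ell(x)$. ∎

The point $T_kv$ is the unique point on the $k$-line through $v$ at which $p_{k2}$ equals $p_{k1}(v)$. Connectivity of the step graph is therefore a property of the observed laws.

### 5.2 THE ROLE OF INTERACTIONS

The *interaction graph* of a smooth surface joins $j$ and $k$ when $\partial_j\partial_kg$ is not identically zero.

A surface is *elementary* if it is given by a finite, everywhere defined formula in real constants, coordinates, arithmetic operations, $\exp$ and $\log$. Such surfaces are real analytic. They include polynomials and neural networks with logistic, tanh or softplus activations.

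**Theorem 4 (Characterization for commensurable gaps).** *Let $L\ge3$ and let all cutpoints be rational, as is automatic for $L=3$. Fix structural functions satisfying Assumptions 1 and 3.*

*(a) Suppose that $g(v)=g_A(v_A)+g_B(v_B)$ for a partition of the treatments into nonempty sets $A$ and $B$. Then the joint effect is not identified for some noise law satisfying Assumption 2.*

*(b) Suppose that $g$ is regular and elementary. Then the joint effect is identified for every noise law satisfying Assumption 2 if and only if the interaction graph is connected.*

For part (b) we use the theorem of Wilkie (1996): every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. In particular, a definable analytic function on $\mathbb R$ that vanishes on $\mathbb Z$ vanishes identically.

*Proof.* (a) Choose $\delta>0$ so that all cutpoints lie in $\delta\mathbb Z$, and put

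$$
\tau(s)=s+\frac{\delta}{4\pi}\sin\frac{2\pi s}{\delta},\qquad \tilde g=\tau(g_A)+g_B .
$$

The function $\tau$ is an increasing bijection that commutes with translation by $\delta$.

Let $U\sim\mathcal N(0,I_K)$, and let $N$ be any independent variable with values in $\delta\mathbb Z$. Set $W=g(U)+N$ and $\tilde W=\tilde g(U)+N$. Given $U_{-k}$, each of these has no atoms and has full support. The conditional distribution functions are jointly continuous by dominated convergence, so Assumption 2 holds.

In the first model, $Y\ge\ell$ exactly when $g(V)-g(U)\ge d$, where $d=c_\ell+N\in\delta\mathbb Z$. In the second, $\tilde g$ replaces $g$. In every observed regime, $V$ and $U$ differ in at most one coordinate. If $V_A=U_A$, the two conditions are identical. Otherwise $V_B=U_B$, and

$$
\tau(g_A(V_A))\ge\tau(g_A(U_A))+d\iff g_A(V_A)\ge g_A(U_A)+d .
$$

The models are therefore equivalent.

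On the level set $g=0$, the function $g_A$ takes all real values, so $\tilde g=\tau(g_A)-g_A$ is not constant there. Hence the joint effects differ.

(b) If the interaction graph is disconnected, then $g$ splits as in (a). For the converse, it suffices by Theorem 3(b) to show that $T_jT_k=T_kT_j$ implies $\partial_j\partial_kg\equiv0$.

Fix $v$. Let $z(s,t)$ take its $j$th coordinate from $T_j^sv$, its $k$th coordinate from $T_k^tv$, and the rest from $v$. Define

$$
E(s,t)=g(z(s,t))-g(v)-s-t.
$$

This function is analytic and definable.

For integers $m$ and $n$, the point $T_k^nT_j^mv=T_j^mT_k^nv$ has the $j$th coordinate of $T_j^mv$ and the $k$th coordinate of $T_k^nv$. It is therefore $z(m,n)$, and $E(m,n)=0$. Applying Wilkie's theorem first in $s$ and then in $t$ gives $E\equiv0$.

Thus, on the $(j,k)$-plane through $v$, the surface is a function of the $j$th coordinate plus a function of the $k$th. Since $v$ was arbitrary, $\partial_j\partial_kg\equiv0$. ∎

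**Example 2.** For $|\varepsilon|<1/2$, let

$$
g(v)=\sum_{k\le K}v_k+\varepsilon\sum_{k<K}\tanh(v_k)\tanh(v_{k+1}).
$$

With three outcome levels, the joint effect is identified for every noise law exactly when $\varepsilon\ne0$. With two levels, there is no value of $\varepsilon$ for which this holds.

The noise law in Theorem 4(a) has no joint density. The following result, proved in Appendix B, shows that commensurable gaps can also fail when the density is everywhere positive. Thus four is the least number of levels at which some choice of cutpoints guarantees identification, with or without that restriction.

**Proposition 1.** *For every $K\ge2$ and every set of rational cutpoints, there are two equivalent models with regular additive surfaces, positive continuous noise densities, and different joint effects.*

## 6 DISCUSSION

When the noise law is unknown, the scale on which an outcome is recorded becomes part of the experimental design. Under our assumptions, a binary record can leave joint effects undetermined however many single-variable experiments are run. A third grade identifies them for every regular elementary surface with a connected interaction graph.

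Our positive results concern population laws, need experiments at all doses, and give no convergence rates. We expect estimation to be difficult when interactions are weak and cutpoint ratios are close to simple fractions.

Two identification questions remain open. For binary outcomes and $K\ge3$, we prove failure on a dense set of smooth noise laws, but not at every one. We also do not know whether the noise in Theorem 4(a) can have a positive density for every separable surface.

## References

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Annals of Mathematical Statistics*, 19.

Chesher, A. (2010). Instrumental variable models for discrete outcomes. *Econometrica*, 78.

Chesher, A. and Smolinski, K. (2012). IV models of ordered choice. *Journal of Econometrics*, 166.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83.

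Elahi, M. Q., Ghasemi, M. and Kocaoglu, M. (2024). Identification of average causal effects in confounded additive noise models. arXiv:2407.10014.

Jeunen, O., Gilligan-Lee, C. M., Mehrotra, R. and Lalmas, M. (2022). Disentangling causal effects from sets of interventions in the presence of unobserved confounders. *NeurIPS*.

Kekić, A., Garrido Mejia, S. H. and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. *ICML*.

Klein, R. W. and Sherman, R. P. (2002). Shift restrictions and semiparametric estimation in ordered response models. *Econometrica*, 70.

Lee, S., Correa, J. D. and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. *Journal of Mathematical Psychology*, 1.

Pearl, J. (2009). *Causality*, second edition. Cambridge University Press.

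Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*. arXiv:2005.11528.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83.

Vytlacil, E. and Yildiz, N. (2007). Dummy endogenous variables in weakly separable models. *Econometrica*, 75.

Weinberger, H. F. (1982). Long-time behavior of a class of biological models. *SIAM Journal on Mathematical Analysis*, 13.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9.

## SUPPLEMENTARY MATERIAL

### A PROOF OF THEOREM 2

We keep the treatment equations fixed and work in residual coordinates. After reflecting coordinates, we may assume that all $\partial_kg$ are positive.

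Let $\rho(w,u)$ be the noise density and put $\rho_k=\int\rho\,du_k$. The observed laws are determined by the functions

$$
\int_{\mathbb R}\rho(w,u)\,dw,\qquad\int_{-\infty}^{g(u)}\rho(w,u)\,dw,\qquad\int_{-\infty}^{g(v)}\rho_k(w,v_{-k})\,dw .\tag{7}
$$

The third is the integral, along the $k$-line up to $v$, of

$$
m_k(v)=\rho_k(g(v),v_{-k})\,\partial_kg(v).
$$

**Lemma 3.** *Let $g_\varepsilon(v)$ be smooth in $(\varepsilon,v)$, with $g_0=g$ and with $g_\varepsilon=g$ outside a fixed compact set. Suppose that*

$$
\iint\big(\mathbf 1\{g_\varepsilon\le w\}-\mathbf 1\{g\le w\}\big)(m_j-m_k)\,dv_j\,dv_k=0\tag{8}
$$

*for all $j\ne k$, all $w$, and all values of the other coordinates. Then, for small $\varepsilon$, there is an equivalent smooth model with surface $g_\varepsilon$.*

*Proof.* For small $\varepsilon$, the surface $g_\varepsilon$ is regular and satisfies Assumption 3.

**Matching the interventional regimes.** Define $\Delta_k(w,u_{-k})$ by

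$$
(\rho_k+\Delta_k)(g_\varepsilon(v),v_{-k})\,\partial_kg_\varepsilon(v)=m_k(v).
$$

Each $\Delta_k$ is smooth, uniformly $O(\varepsilon)$, and supported in a fixed compact set. A change of variables gives

$$
\int_{-\infty}^w\Delta_k(s,v_{-k})\,ds=\int\big(\mathbf 1\{g_\varepsilon\le w\}-\mathbf 1\{g\le w\}\big)m_k\,dv_k .
$$

Taking $w$ large shows that $\int\Delta_k\,dw=0$. By (8), we also have $\int\Delta_k\,du_j=\int\Delta_j\,du_k$.

For a nonempty set $S$ of treatments, let $\Delta_S$ be the integral of $\Delta_k$ over $u_{S\setminus\{k\}}$, where $k\in S$. The last identity shows that the choice of $k$ does not matter. Fix a smooth, compactly supported density $b$ on $\mathbb R$, and put

$$
\Delta(w,u)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Delta_S(w,u_{-S})\prod_{i\in S}b(u_i).
$$

When we integrate over $u_k$, the terms for $S$ and $S\cup\{k\}$ cancel for each nonempty $S$ not containing $k$. Thus $\int\Delta\,du_k=\Delta_k$. Also $\int\Delta\,dw=0$. So the pair $(g_\varepsilon,\rho+\Delta)$ reproduces the first and third functions in (7).

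**Matching the observational regime.** The remaining discrepancy is

$$
e(u)=\int_{-\infty}^{g(u)}\rho\,dw-\int_{-\infty}^{g_\varepsilon(u)}(\rho+\Delta)\,dw .
$$

It is smooth and uniformly $O(\varepsilon)$. Let $C$ be a fixed compact box that contains the supports of $e$ and of $g_\varepsilon-g$.

Choose a smooth, compactly supported $\chi:\mathbb R\to\mathbb R$ that equals $1$ on a neighbourhood of $g(C)$. By monotonicity and Assumption 3, there is a large $M$ such that $\chi\circ g_\varepsilon=0$ on $C+M\sigma$ for every nonzero $\sigma\in\{0,1\}^K$. Put

$$
\Delta^*(w,u)=\chi'(w)\sum_{\sigma\in\{0,1\}^K}(-1)^{|\sigma|}\,e(u-M\sigma).
$$

This function integrates to zero in each of its $K+1$ arguments. For small $\varepsilon$, its integral over $w\le g_\varepsilon(u)$ is $e(u)$.

Hence $(g_\varepsilon,\rho+\Delta+\Delta^*)$ reproduces all of (7). Both corrections are smooth, $O(\varepsilon)$ and supported in a fixed compact set. The new density is therefore positive for small $\varepsilon$, and the new model is smooth. Assumption 2 follows from Scheffé's lemma. ∎

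Every level set of $g$ is unbounded. So if $g_\varepsilon(v)\ne g(v)$ at even one point, then $g_\varepsilon$ is not constant on the level set of $g$ through that point, and the joint effects differ. It remains to find such a perturbation satisfying (8).

*Proof of Theorem 2(a).* Put $m=m_1-m_2$. If $m\equiv0$, take $g_\varepsilon=g+\varepsilon\theta$ for any nonzero smooth bump function $\theta$.

Otherwise, choose an open disc on which $m$ does not vanish. For a smooth $\theta$ with compact support in the disc, let

$$
\xi=(\partial_2\theta,\,-\partial_1\theta)/m .
$$

Choose $\theta$ so that $\xi\cdot\nabla g\ne0$ at the centre. Since $\operatorname{div}(m\xi)=0$, the flow $\Theta_\varepsilon$ of $\xi$ preserves the measure $m\,dv$ on the disc. Thus $g_\varepsilon=g\circ\Theta_\varepsilon$ satisfies (8). It differs from $g$ at the centre for small $\varepsilon\ne0$. ∎

*Proof of Theorem 2(b).* Fix a constant $\bar m>\max_km_k(0)$. Choose smooth nonnegative functions $a_k(w,u_{-k})$, supported in a small ball around $(g(0),0)$, such that

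$$
a_k(g(v),v_{-k})\,\partial_kg(v)=\bar m-m_k(v)\qquad\text{for }v\text{ near }0 .
$$

Shrinking the ball makes their integrals as small as we wish. Let $b$ be a smooth density supported in $[2,3]$, and replace $\rho$ by the normalization of

$$
\rho(w,u)+\sum_ka_k(w,u_{-k})\,b(u_k).
$$

The resulting model is smooth, and its noise law is arbitrarily close to the original in total variation.

For $j\ne k$, the $k$th added term contributes nothing to $\rho_j$ where $|u_k|<2$. In the new model, therefore, $m_1=\dots=m_K$ near the origin. Condition (8) then holds for $g_\varepsilon=g+\varepsilon\theta$, where $\theta$ is any nonzero smooth bump function supported close enough to the origin. ∎

### B PROOF OF PROPOSITION 1

Let $U_1,\dots,U_K$ be independent with Laplace density $\lambda(x)=e^{-|x|}/2$. Let $Z$ be an independent standard Cauchy variable with density $\kappa$, and put $\mu=\lambda*\kappa$. Writing $\delta_0$ for the point mass at zero, we have

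$$
\lambda-\lambda''=\delta_0,\qquad\mu-\mu''=\kappa,\qquad\kappa*\kappa\le2\kappa .
$$

The density $\lambda$ and each derivative of $\kappa$ are bounded in absolute value by multiples of $\kappa$. Hence so are $\mu$ and each of its derivatives.

Choose $\delta>0$ so that all cutpoints lie in $\delta\mathbb Z$. Let $\Omega$ be an $L$-dimensional space of smooth $\delta$-periodic functions that vanish near $0$, with a Euclidean norm $|\cdot|$. For small $\omega\in\Omega$, the map $\tau=\mathrm{id}+\omega$ is an increasing diffeomorphism. Let $h_\omega=\tau^{-1}$.

The variables $h_\omega(U_1)$ and $h_\omega(U_1+Z)$ have densities $\lambda_\omega=\tau'\cdot(\lambda\circ\tau)$ and $\mu_\omega=\tau'\cdot(\mu\circ\tau)$. Since $\tau$ is the identity near $0$, the chain rule gives

$$
\lambda_\omega-\lambda_\omega''=\delta_0+e_1,\qquad\mu_\omega-\mu_\omega''=\kappa+e_2 .
$$

Here $e_1$ and $e_2$ are continuous and satisfy $|e_1|,|e_2|\le\epsilon\kappa$, with $\epsilon=O(|\omega|)$. Define

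$$
\zeta_\omega=\sum_{i\ge0}(-e_1)^{*i}*(\kappa+e_2).
$$

The $i$th term is bounded by $(2\epsilon)^i(1+\epsilon)\kappa$. So $\zeta_\omega$ is continuous and equals $(1+O(\epsilon))\kappa$, which is positive for small $\omega$.

By construction, $(\delta_0+e_1)*\zeta_\omega=\kappa+e_2$. Convolving with $\lambda$ gives

$$
\lambda_\omega*\zeta_\omega=\mu_\omega.\tag{9}
$$

In particular, $\zeta_\omega$ integrates to one. By dominated convergence, it depends continuously on $\omega$ in $L^1$.

Let $Z_\omega$ be independent of $U$ with density $\zeta_\omega$. Define $\mathcal M_\omega$ by

$$
X_k=U_k,\qquad f_Y(x)=\sum_kh_\omega(x_k),\qquad W=\sum_kh_\omega(U_k)+Z_\omega .
$$

This model satisfies Assumptions 1–3 and has a positive continuous noise density.

Under $do(X_k=t)$, the outcome is independent of $X_{-k}$. The event $Y\ge\ell$ is

$$
h_\omega(U_k)+Z_\omega\le h_\omega(t)-c_\ell=h_\omega(t-c_\ell).
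$$

By (9), it has probability $P(U_1+Z\le t-c_\ell)$, which does not depend on $\omega$.

Without intervention, $Y$ is independent of $X$, and its law is determined by the $L-1$ numbers $P(Z_\omega\le-c_\ell)$. The Borsuk–Ulam theorem states that a continuous map from a sphere in $\mathbb R^L$ to $\mathbb R^{L-1}$ takes the same value at some pair of antipodal points. Applied to a small sphere in $\Omega$, it yields $\omega\ne0$ for which $\mathcal M_\omega$ and $\mathcal M_{-\omega}$ are equivalent.

If their surfaces had the same level sets, their gradients at $(x,0,\dots,0)$ would be parallel for every $x$. Both $h_\omega$ and $h_{-\omega}$ are the identity near $0$, so this would force $h_\omega=h_{-\omega}$, and hence $\omega=0$. The joint effects therefore differ. ∎
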